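# The forward smile in inhomogeneous Lévy models: exact stability exponents and a threshold for the jump intensity

Claude

*Autonomous unpublished manuscript*

## Abstract

In an inhomogeneous exponential Lévy model, exact option prices at two consecutive maturities determine the prices of forward-start options between them. This paper asks what remains of that fact when the option prices are known only up to an error $\varepsilon$. The true model has positive volatilities and finite jump activity, and on the period of interest it has a bounded Lévy density with Gaussian tail parameter $\tau\in[0,\infty]$. Competing models are restricted only by a second moment bound on the asset price and a bound $R$ on the jump intensity.

If $R$ is at least the true intensity and $R=o(|\log\varepsilon|^{5/2})$, forward-start prices are determined up to exactly $\varepsilon^{\theta+o(1)}$, with $\theta$ given in closed form. If $\tau>0$, as in the Merton and Kou models, and $R$ exceeds a constant multiple of $|\log\varepsilon|^{5/2}$, the uncertainty is instead of exact order $|\log\varepsilon|^{-5/2}$. The same orders give the optimal length of confidence intervals in a discrete observational model with Gaussian noise.

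## Chapter 1. Introduction

A model is calibrated to calls and puts in order to price contracts that are not quoted. One of the simplest is the forward-start option, a call on the return between two future dates. Its prices over all strikes form the forward smile. Without a model, European options determine it only within wide bounds (Hobson and Neuberger, 2012), and models with nearly the same fit can disagree strongly about related contracts (Schoutens, Simons and Tistaert, 2004).

Nonparametric calibration of exponential Lévy models was developed by Cont and Tankov (2004) and Belomestny and Reiß (2006), with confidence sets by Söhl (2014). The report from which this paper starts, called the *source report* below, allows a different Lévy triplet between any two consecutive maturities. It estimates each triplet from the ratio of two characteristic functions and obtains logarithmic rates.

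That ratio is the characteristic function of the forward return. We therefore ask **how accurately the spot smiles determine the forward smile in this model**.

Classical theory suggests an answer. Let $v$ be the Brownian variance of the period and $V$ the Brownian variance accumulated by its end. Gaussian deconvolution of a target whose characteristic function has known Gaussian decay gives the error $\varepsilon^{v/V}$, up to logarithms (Lacour, 2006; see Comte and Lacour, 2011, for an estimated error law). Hölder estimates of this kind for the backward heat equation go back to John (1955). Under the assumptions in the abstract, this answer needs two corrections.

1. With bounded intensity, the exponent $v/V$ is right when $\tau=\infty$. At a Merton model the exact exponent is strictly larger. This holds although the competing models need not have Gaussian jump tails: positivity of their Lévy measures suffices.
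2. Without an intensity bound there is no Hölder stability at all when $\tau>0$. The Brownian part of a later period can be replaced by a lattice walk, which the diffusion of the earlier periods hides. We find the resulting rate and the order of the intensity at which this happens.

Several ingredients have precedents. Moduli of continuity govern estimation and confidence intervals in Donoho and Liu (1991) and Low (1997), and Lim and Zhang (2026) use them for basket options of one maturity. Kim (2014) uses Hermite perturbations for lower bounds in Gaussian mixtures. Jung and Gao (2026) use Hermite expansions to compare distances between Gaussian mixtures with compactly supported mixing laws, and their exponent $1-o(1)$ is analogous to our case $\tau=0$.

The regularizing effect of positivity is the theme of Donoho, Johnstone, Hoch and Stern (1992), and our use of sums of squares follows the Chebyshev–Markov–Stieltjes method (Szegő, 1975). Neumann and Reiß (2009) observe that small jumps can imitate volatility and work with the Kolmogorov measure for that reason. Autran (2026) finds the sharp Wasserstein modulus of an infinitely divisible law in terms of its weighted Lévy measure, using Poisson laws for the lower bound. To our knowledge, the exponent, the logarithmic rate and the threshold below are new.

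Chapter 2 defines the model. Chapter 3 states the stability results and Chapter 4 turns them into confidence intervals. Chapters 5 and 6 contain the discussion and the conclusion. The proofs are in Chapter 7, with the facts on Hermite functions in Appendix A.

## Chapter 2. The model

### 2.1 Inhomogeneous Lévy processes

Fix maturities $0=T_0<T_1<\dots<T_n$. The discounted asset price, normalized to start at one, is a martingale $e^{X_t}$. The process $X$ has independent increments and is a Lévy process on each $[T_{l-1},T_l]$. Let $Y_l=X_{T_l}-X_{T_{l-1}}$ have Gaussian variance $v_l\ge0$ and Lévy measure $\nu_l$, so that the length of the period is absorbed in both.

Throughout, $z=1+iu$ and $\mathcal Fg(u)=\int e^{iux}g(x)\,dx$. Then $\varphi_l(u):=\mathbb E e^{zY_l}=e^{\psi_l(u)}$, where

$$\psi_l(u)=\frac{v_l}{2}z(z-1)+\int\big(e^{zx}-1-z(e^x-1)\big)\,\nu_l(dx).\tag{2.1}$$

Put $\Psi_l=\psi_1+\dots+\psi_l$ and $\Phi_l=e^{\Psi_l}$.

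**Definition 1.** Fix $M>1$. For $R\in(0,\infty]$, let $\mathcal M(R)$ be the set of all such models $Q$ with $\mathbb E_Qe^{2X_{T_n}}<M$ and $\lambda(Q):=\max_l\nu_l(\mathbb R)\le R$.

Members of $\mathcal M(R)$ need not have a Lévy density or a positive volatility. The smoothness classes of the source report are contained in $\mathcal M(R)$ for suitable fixed $M$ and $R$.

### 2.2 Spot and forward smiles

The option functions are $\mathcal O_l(x)=\mathbb E(e^{X_{T_l}}-e^x)^+-(1-e^x)^+$. They are 1-Lipschitz and satisfy (Carr and Madan, 1999; Belomestny and Reiß, 2006)

$$0\le\mathcal O_l(x)\le Me^{-|x|},\qquad \mathcal F\mathcal O_l(u)=\frac{\Phi_l(u)-1}{z(z-1)}.\tag{2.2}$$

Fix a period $j\ge2$. The forward-start call with log-strike $k$ has normalized price $f(k)=\mathbb E(e^{Y_j}-e^k)^+$. For a true model $P$ define

$$d(P,Q)=\max_l\|\mathcal O_l^Q-\mathcal O_l^P\|_\infty,$$

$$\omega_k(\varepsilon,R)=\sup\big\{|f^Q(k)-f^P(k)|:\ Q\in\mathcal M(R),\ d(P,Q)\le\varepsilon\big\}.$$

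This is the largest pricing error of a model that matches every European option of the quoted maturities within $\varepsilon$.

**Assumption 1.** The true model $P\in\mathcal M(\infty)$ has $\lambda(P)<\infty$ and $v_l>0$ for all $l$. The measure $\nu_j$ has a bounded density, and for some $\tau\in[0,\infty]$,

$$\lim_{|x|\to\infty}x^{-2}\log\nu_j(x)=-\frac1{2\tau^2}.$$

If $\tau>0$, the density is also bounded away from zero on compact sets.

In the Merton model, $\tau$ is the standard deviation of the jumps. The two-sided Kou model has $\tau=\infty$. Bounded jumps, or no jumps, give $\tau=0$.

We write $v=v_j$ and $V=v_1+\dots+v_j$, so that $0<v<V$, and we put $L=\log(1/\varepsilon)$. Limits are taken as $\varepsilon\to0$. Constants in $\lesssim$ may depend on $P$, $M$ and fixed auxiliary parameters, but not on $\varepsilon$, $R$ or $Q$. Constants in lower bounds may also depend on $k$.

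## Chapter 3. Stability of the forward smile

For $0<\tau<\infty$ define $\alpha>\beta>0$ and $\theta$ by

$$\sinh\alpha=\frac{\sqrt V}{\tau},\qquad \tanh\beta=\frac{V-v}{V}\tanh\alpha,\qquad \theta(v,V,\tau)=1-\frac\beta\alpha .\tag{3.1}$$

The function $\theta$ extends continuously by $\theta(v,V,0)=1$ and $\theta(v,V,\infty)=v/V$. Strict convexity of $\operatorname{artanh}$ on $(0,1)$ gives $v/V<\theta<1$ in between.

**Theorem 1.** *Under Assumption 1, let $\lambda(P)\le R=o(L^{5/2})$ and $\theta=\theta(v,V,\tau)$. Then for every $k\in\mathbb R$,*

$$\omega_k(\varepsilon,R)=\varepsilon^{\theta+o(1)}.$$

*The upper bound is uniform in $k$.*

**Theorem 2.** *Under Assumption 1 with $\tau>0$, there is a constant $C_0$ such that, for $C_0L^{5/2}\le R\le\infty$ and every $k\in\mathbb R$,*

$$\omega_k(\varepsilon,R)\asymp L^{-5/2}.$$

*The upper bound is uniform in $k$ and also holds for $\tau=0$.*

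Both effects come from inhomogeneity. If all models were homogeneous and $T_j-T_{j-1}=T_1$, the forward smile would equal the first spot smile and the error would be at most $\varepsilon$.

Theorem 1 also controls contracts that depend on all the maturities.

**Corollary 1.** *Suppose that every $\nu_l$ satisfies the conditions of Assumption 1, and let $\theta_l$ be the exponent of period $l\ge2$. Let $\lambda(P)\le R=o(L^{5/2})$. Then*

$$\sup|\mathbb E_QH-\mathbb E_PH|=\varepsilon^{\min_{l\ge2}\theta_l+o(1)},$$

*where the supremum is over $Q\in\mathcal M(R)$ with $d(P,Q)\le\varepsilon$ and over payoffs $H=H(X_{T_1},\dots,X_{T_n})$ with $|H|\le e^{X_{T_n}}$.*

For the default Merton parameters of the source report (volatility $0.2$, second month, $\tau=0.3$), formula (3.1) gives $\theta\approx0.51$, close to $v/V=1/2$. For the twelfth month with volatility $0.2$ and $\tau=0.1$, it gives $\theta\approx0.20$, against $v/V\approx0.083$.

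The upper bound in Theorem 1 rests on the following deconvolution inequality. Only one of the two measures is subject to a tail condition.

**Proposition 1.** *Let $0<v<V$, $0<\tau<\infty$ and $\theta'<\theta(v,V,\tau)$. Let $\kappa$ be a positive measure with $\int e^{x^2/(2\tau^2)}d\kappa<\infty$. For all small $\varepsilon$ and all finite positive measures $\tilde\kappa$,*

$$\sup_u e^{-Vu^2/2}|\mathcal F(\tilde\kappa-\kappa)(u)|\le\varepsilon\quad\Longrightarrow\quad\sup_u e^{-vu^2/2}|\mathcal F(\tilde\kappa-\kappa)(u)|\le\varepsilon^{\theta'}.$$

In outline, the option prices control the Fourier transform of a positive measure that contains both the volatility and the jumps. A test function concentrated near zero shows that about $L^{5/2}$ jumps are needed to replace a fixed share of the volatility. Below that level, Proposition 1 gives the exponent and a Hermite perturbation shows that it is sharp. Above it, a lattice walk can replace the whole Brownian part.

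## Chapter 4. Confidence intervals

Consider the discrete observations

$$O_{l,m}=\mathcal O_l(x_m)+\delta_{l,m}\xi_{l,m},\qquad x_m=m\Delta,\quad |x_m|\le A,$$

with independent standard normal $\xi_{l,m}$. Put $\varepsilon=\sqrt\Delta$. Assume $L\le A\lesssim L$ and $L^{-D}\le\delta_{l,m}\lesssim1$ for a fixed $D>0$.

Let $\mathcal C$ be the set of $Q\in\mathcal M(\infty)$ such that

$$\max_{l\le n}\ \max_{r=0,1,2}\ \sup_{|u|\le L}\Big|\Delta\sum_m x_m^re^{iux_m}O_{l,m}-\mathcal F[x^r\mathcal O_l^Q](u)\Big|<\tfrac12\varepsilon L^5.\tag{4.1}$$

Let $I_R$ be the smallest closed interval containing $f^Q(k)$ for all $Q\in\mathcal C\cap\mathcal M(R)$, with $I_R=\{0\}$ if there is no such $Q$.

**Theorem 3.** *Let $\Delta\to0$ and let $P$ satisfy Assumption 1.*

1. *The coverage probability of $I_R$ tends to one uniformly over $\mathcal M(R)$.*
2. *With probability tending to one under $P$, the length of $I_R$ is $O(L^{-5/2})$. It is at most $\Delta^{\theta/2-o(1)}$ if $R=o(L^{5/2})$.*
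3. *Let $R\ge\lambda(P)$, and let $I$ be any interval with coverage at least $1-\alpha_0$ over $\mathcal M(R)$. With probability at least $1-2\alpha_0-o(1)$ under $P$, its length is at least $\Delta^{\theta/2+o(1)}$. If $\tau>0$ and $R\ge2C_0L^{5/2}$, the same holds with the length $cL^{-5/2}$ for some $c>0$.*

In particular, the midpoint of $I_{L^2}$ has error at most $\Delta^{\theta/2-o(1)}$ in probability at every $P$ satisfying Assumption 1. It uses no knowledge of the volatilities, the tails or the intensity. For $\tau>0$, however, no interval valid over all of $\mathcal M(\infty)$ can certify this accuracy.

## Chapter 5. Discussion and further research

The source report introduces its bound on the intensity as a technical device. Theorem 2 shows that in the classes $\mathcal M(R)$ this bound decides between polynomial and logarithmic accuracy.

Bounding finitely many derivatives of the Lévy density does not improve Theorem 1, provided the true model satisfies these bounds strictly. In Section 7.4 the factor $K^{-2}$ may be replaced by any higher power of $1/K$. The perturbation of $e^x\nu_j$ then tends to zero in any prescribed $C^s$ or $H^s$ norm.

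Several questions remain open. We have not quantified the $o(1)$ in Theorem 1 or described the window $R\asymp L^{5/2}$. Different Gaussian tails on the two sides are not covered. The statistical lower bound excludes noise proportional to $\mathcal O_l$, which is very small at distant strikes. Finally, the results are asymptotic, and we give no efficient algorithm for computing $I_R$.

## Chapter 6. Conclusion

With bounded intensity, a model satisfying Assumption 1 has its forward smile determined at a polynomial rate, although the known rates for its Lévy triplets are logarithmic. The exponent depends only on two accumulated variances and the tail parameter of the jumps. For $\tau>0$, this stability is lost once the admissible intensity reaches a sufficiently large multiple of $|\log\varepsilon|^{5/2}$.

## Chapter 7. Proofs

Quantities of the competing model $Q$ carry a tilde, and the index $j$ is dropped. We write $p_v$ for the $N(0,v)$ density.

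The functions $\varphi_l$ and $\Phi_l$ are characteristic functions under the share measure, which has density $e^{X_{T_n}}$. Under that measure $e^{|Y_l|}$ and $e^{|X_{T_l}|}$ have mean at most $1+M$. Hence, uniformly over $\mathcal M(\infty)$,

$$|\Psi_l''|\lesssim1,\qquad|\Psi_l'(u)|\lesssim1+|u|,\qquad|\tilde\varphi-\varphi|\lesssim\min(1,|u|).\tag{7.1}$$

Formula (2.2), applied to $Y_j$, gives

$$\tilde f(k)-f(k)=\frac1{2\pi}\int\frac{\tilde\varphi(u)-\varphi(u)}{z(z-1)}e^{-iuk}\,du.\tag{7.2}$$

If $Q$ differs from $P$ only in period $j$, it also gives

$$d(P,Q)\le\int e^{-(V-v)u^2/2}\,\frac{|\tilde\varphi-\varphi|}{|z(z-1)|}\,du.\tag{7.3}$$

The Kolmogorov measure $\kappa=v\delta_0+x^2e^x\nu(dx)$ satisfies

$$\psi''=-\mathcal F\kappa,\qquad-\operatorname{Re}\psi(u)=\int\frac{1-\cos ux}{x^2}\,\kappa(dx),\tag{7.4}$$

with the integrand equal to $u^2/2$ at $x=0$. The same holds for $\tilde\kappa$, whose mass is bounded in terms of $M$.

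### 7.1 From option prices to the Kolmogorov measure

All upper bounds will be proved under the condition

$$\max_l\max_{r\le2}\sup_{|u|\le L}\big|\mathcal F[x^r(\tilde{\mathcal O}_l-\mathcal O_l)](u)\big|\le\varepsilon L^5.\tag{W}$$

For small $\varepsilon$ it follows from $d(P,Q)\le\varepsilon$, since $\int|x|^r\min(\varepsilon,Me^{-|x|})\,dx\lesssim\varepsilon L^3$.

**Lemma 1.** *Under (W), with $\bar\varepsilon=C\varepsilon L^9$ for a suitable constant $C$, we have for all $u$*

$$|\mathcal F(\tilde\kappa-\kappa)(u)|\le\bar\varepsilon e^{Vu^2/2},\qquad\frac{|\tilde\psi(u)-\psi(u)|}{|z(z-1)|}\le\bar\varepsilon+\sup_{|y|\le|u|}|\mathcal F(\tilde\kappa-\kappa)(y)|.$$

*Proof.* Let $l\le j$ and $|u|\le L$. By (2.2) and (W), the difference $\tilde\Phi_l-\Phi_l$ and its first two derivatives are $O(\varepsilon L^7)$. Since $P$ has finite activity, $|\Phi_l(u)|\gtrsim e^{-Vu^2/2}$. Omitting $l$, we have the identities

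$$\Phi(\tilde\Psi'-\Psi')=(\tilde\Phi'-\Phi')-(\tilde\Phi-\Phi)\tilde\Psi',$$

$$\Phi(\tilde\Psi''+\tilde\Psi'^2-\Psi''-\Psi'^2)=(\tilde\Phi''-\Phi'')-(\tilde\Phi-\Phi)(\tilde\Psi''+\tilde\Psi'^2).$$

With (7.1), they yield $|\tilde\Psi'-\Psi'|\lesssim\varepsilon L^8e^{Vu^2/2}$ and $|\tilde\Psi''-\Psi''|\lesssim\varepsilon L^9e^{Vu^2/2}$.

Subtracting the cases $l=j$ and $l=j-1$ proves the first claim for $|u|\le L$, and also $|\tilde\psi'(0)-\psi'(0)|\le\bar\varepsilon$. For $|u|>L$ the first claim follows from the bounded masses. The second follows from Taylor's formula, because $\tilde\psi(0)=\psi(0)=0$ and $|z(z-1)|\ge\max(|u|,u^2)$. ∎

Put $U=\sqrt{L/V}$ and $w(x)=\big(\sin(x/6)/(x/6)\big)^6\in[0,1]$.

**Lemma 2.** *Under (W),*

$$\int w(Ux)\,d\tilde\kappa\ge v-o(1),\qquad\int x^2w(Ux)\,d\tilde\kappa\lesssim L^{-5/2}.$$

*If also $Q\in\mathcal M(R)$ with $R=o(L^{5/2})$, then $\tilde v\ge v-o(1)$.*

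*Proof.* Both $w$ and $x^2w$ have bounded Fourier transforms supported in $[-1,1]$. Lemma 1 gives $|\mathcal F(\tilde\kappa-\kappa)|\le\varepsilon^{1/3}$ on $[-U,U]$. Replacing $\tilde\kappa$ by $\kappa$ therefore changes each integral by $O(\varepsilon^{1/3})$.

For $\kappa$, the first integral is at least $v$. In the second, the region $|x|\le1$ contributes $O(U^{-5})$, since $\nu$ is bounded and $\int y^4w(y)\,dy<\infty$. The region $|x|>1$ contributes $O(U^{-6})$.

Finally, $\int e^xd\tilde\nu\le eR+\tilde\kappa(\mathbb R)$, so the Cauchy–Schwarz inequality gives

$$\int w(Ux)\,d\tilde\kappa-\tilde v=\int x^2w(Ux)e^x\,d\tilde\nu\lesssim\big((1+R)L^{-5/2}\big)^{1/2}=o(1).\qquad∎$$

### 7.2 Proof of Proposition 1

Use the normalization (A.4) and the functions $g_m,q_m$ of Appendix A, and put $\eta=\alpha-\beta$. Let $\mu=\tilde\kappa-\kappa$ and $\bar\kappa=\tilde\kappa+\kappa$, so that $|\mu|\le\bar\kappa$. Parseval's identity, (A.5) and the hypothesis give

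$$\Big|\int q_m\,d\mu\Big|\lesssim\varepsilon\sqrt{m+1}\,e^{m\alpha}.\tag{7.5}$$

Fix $t_0\in(0,\eta/2)$. For a large integer $N$ put $a_N=\sqrt{2N}\cosh\alpha$. For $|x|\le a_N$, let $t=t_N(x)\in[t_0,\alpha]$ be the smallest $t\ge t_0$ with $x^2\le2N\cosh^2t$, and set

$$W_N(x)=\exp\Big(Nt+\frac{x^2}2(\tanh\alpha-\tanh t)\Big).$$

By (A.2), for all $m$,

$$W_N(x)\ge e^{Nt},\qquad|q_m(x)|\lesssim e^{(m-N)t}W_N(x).\tag{7.6}$$

*Step 1: positivity gives a weighted bound.* Consider the nonnegative function

$$\Pi_N(x)=e^{x^2\tanh\alpha/2}\sum_{m\le N/2+N^{2/3}}h_m(x/\sqrt2)^2.$$

For $|x|\le a_N$, normalize the numbers $e^{-2tm}h_m(x/\sqrt2)^2$ to a probability distribution in $m$. Differentiating the logarithm of (A.1) in $t$ shows that its mean is $x^2/(4\cosh^2t)+O(1)$ and its variance is $O(N)$. Chebyshev's inequality now gives two cases.

- If $t>t_0$, the mean is $N/2+O(1)$, so at least half the mass lies on $|m-N/2|\le N^{2/3}$. Then (A.1) gives $\Pi_N\gtrsim e^{-2\alpha N^{2/3}}W_N$.
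- If $t=t_0$, at least half the mass lies on $m\le N/2+N^{2/3}$. Then $\Pi_N\gtrsim e^{-Nt_0}W_N$.

In both cases $W_N\lesssim e^{Nt_0}\Pi_N$.

The sum defining $\Pi_N$ is $e^{-x^2/2}$ times a polynomial of degree at most $N+2N^{2/3}$, and its $L^1$ and supremum norms are $O(N)$. Hence $\Pi_N$ is a linear combination of the $q_m$ with $m\le N+2N^{2/3}$, with coefficients $O(N)$, and $\int\Pi_N\,d\kappa\lesssim N$. Using $\bar\kappa=2\kappa+\mu$ and (7.5), we obtain

$$\int_{|x|\le a_N}W_N\,d\bar\kappa\lesssim e^{2Nt_0}(1+\varepsilon e^{N\alpha}).\tag{7.7}$$

*Step 2: the mass far from the origin.* Let $K=\lceil L/\alpha\rceil$, so that $\varepsilon\asymp e^{-K\alpha}$. On $a_{N-1}<|x|\le a_N$ we have $t_N(x)\ge\alpha-O(1/N)$, and hence $W_N\gtrsim e^{N\alpha}$. For $N>K$, (7.7) shows that this shell has $\bar\kappa$-mass $O(\varepsilon e^{2Nt_0})$.

For $y\ge1$, the nonnegative function $1-p_{V+1}*1_{[-y,y]}$ is at least $1/2$ on $|x|>y$. Its integral against $\mu$ is $O(y\varepsilon)$, by Parseval's identity and $|\mu(\mathbb R)|\le\varepsilon$. Its integral against $\kappa$ is $O(e^{-cy^2})$, with $c=c(V,\tau)>0$.

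Take $y=a_{C_1K}$, where the integer $C_1=C_1(V,\tau)$ is so large that $e^{-cy^2}\le\varepsilon$. Adding the shells gives

$$\bar\kappa(|x|>a_K)\lesssim K\varepsilon e^{2C_1Kt_0}.\tag{7.8}$$

*Step 3: approximation of $e^{iux}$.* Put $\Gamma=e^{vu^2/2}\ge1$. The Hermite expansion of the Schwartz function $e^{iux-x^2\tanh\alpha/2}$ gives, pointwise,

$$e^{iux}=\sum_m\mathcal Fg_m(u)\,q_m(x),\qquad|\mathcal Fg_m(u)|\lesssim\Gamma e^{-m\eta}.$$

The bound follows from (A.5), (A.4) and (A.2) with $t=\beta$. Let $S$ be the partial sum over $m\le K$. By (7.5),

$$\Big|\int S\,d\mu\Big|\lesssim\Gamma K^{3/2}e^{-K\eta}.$$

We bound the remainder in three regions.

- If $|x|\le a_K$ and $t_K(x)\le\eta-t_0$, summing (7.6) over $m>K$ gives $|e^{iux}-S|\lesssim\Gamma e^{-K\eta}W_K$.
- If $|x|\le a_K$ and $t_K(x)>\eta-t_0$, then (7.6) bounds both $1$ and each term of $S$ by a multiple of $\Gamma e^{-K(\eta-t_0)}W_K$. Thus $|e^{iux}-S|\lesssim\Gamma Ke^{-K(\eta-t_0)}W_K$.
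- If $|x|>a_K$, use $|q_m|\lesssim e^{m\alpha}$, which is (A.2) with $t=\alpha$. This gives $|e^{iux}-S|\lesssim\Gamma Ke^{K\beta}$.

Integrating against $\bar\kappa$ with (7.7) and (7.8) yields

$$|\mathcal F\mu(u)|\lesssim\Gamma K^2e^{-K\eta+(2C_1+3)Kt_0}.$$

Here $e^{-K\eta}\asymp\varepsilon^\theta$, and $C_1$ does not depend on $t_0$. A sufficiently small $t_0$ proves the proposition. ∎

### 7.3 The upper bound of Theorem 1

Assume (W) and fix $\theta'<\theta$. We claim that for some $v'<v$,

$$|\mathcal F(\tilde\kappa-\kappa)(u)|\lesssim\varepsilon^{\theta'}e^{v'u^2/2}.$$

If $\tau<\infty$, choose $v'<v$ and $\tau'>\tau$ with $\theta(v',V,\tau')>\theta'$. Since $\int e^{x^2/(2\tau'^2)}d\kappa<\infty$, the claim follows from Lemma 1 and Proposition 1. If $\tau=\infty$, take $v'/V>\theta'$ and use

$$\min(C,\bar\varepsilon e^{Vu^2/2})\lesssim\bar\varepsilon^{v'/V}e^{v'u^2/2}.$$

By Lemma 2 and (7.4), $\max(|\varphi|,|\tilde\varphi|)\le e^{-(v-o(1))u^2/2}$. Also $|\tilde\varphi-\varphi|\le|\tilde\psi-\psi|\max(|\varphi|,|\tilde\varphi|)$. Lemma 1 therefore gives, for some $c>0$,

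$$|\tilde\varphi-\varphi|\lesssim\varepsilon^{\theta'}|z(z-1)|e^{-cu^2}.\tag{7.9}$$

By (7.2), $\|\tilde f-f\|_\infty\lesssim\varepsilon^{\theta'}$. ∎

### 7.4 The lower bound of Theorem 1

If $\tau=0$, replace $v$ by $v+c\varepsilon$. For small $c$, (7.3) gives $d(P,Q)\le\varepsilon$. By (7.2), $(\tilde f(k)-f(k))/(c\varepsilon)$ tends to half the share-measure density of $Y_j$ at $k$, which is positive.

Now let $\tau>0$ and fix $0<\tau'<\tau$. Take $\alpha$, $\eta$ and the functions $G_K$ of Lemma 4 for the parameters $(v,V,\tau')$. Let $K$ be the least even integer with $K\ge L/\alpha$. Define

$$\gamma=-\frac v2-\int(e^x-1)\,d\nu,\qquad x_0=k-v-\gamma,$$

$$g=K^{-2}\Big(\frac{d^2}{dx^2}+\frac d{dx}\Big)\big[e^{-x}G_K(x-x_0)\big].$$

Assumption 1 and Lemma 4(a) give $|g|\lesssim K^{-1}\nu$. Integration by parts gives $\int g=\int e^xg=0$. Replacing $\nu$ by $\nu+g$ thus defines, for large $K$, a model $Q\in\mathcal M(R)$ with the same intensities and volatilities as $P$. Moreover,

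$$\tilde\psi-\psi=K^{-2}z(z-1)e^{iux_0}\mathcal FG_K(u),\qquad\|\tilde\psi-\psi\|_\infty\le\int e^x|g|\lesssim K^{-1}.$$

By (7.3) and Lemma 4(b), $d(P,Q)\lesssim K^{-3/2}e^{-K\alpha}$, which is eventually below $\varepsilon$.

Write $\varphi(u)=e^{-vu^2/2+iu(v+\gamma)}\mathcal FJ(u)$, where $J$ is the compound Poisson law with Lévy density $e^x\nu(x)$. It consists of an atom at zero and an absolutely continuous part. Linearizing the exponential in (7.2) and using Lemma 4(b) for the remainder gives

$$\tilde f(k)-f(k)=K^{-2}(G_K*p_v*J)(0)+O(K^{-5/2}e^{-K\eta}).$$

By Lemma 4(c), the first term has absolute value at least $cK^{-9/4}e^{-K\eta}$. Hence $\omega_k(\varepsilon,R)\gtrsim L^{-9/4}\varepsilon^{\theta(v,V,\tau')}$. Letting $\tau'\uparrow\tau$ finishes the proof. ∎

*Proof of Corollary 1.* Estimate (7.9) holds for each period $l\ge2$ and each $\theta'<\theta_l$. It also holds for period 1 and each $\theta'<1$, by the argument given for $\tau=\infty$ with $V=v$.

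Under the share measures, the two densities of $Y_l$ therefore differ uniformly by $O(\varepsilon^{\theta'})$. Both have mass $O(\varepsilon)$ outside $[-L,L]$, so their $L^1$ distance is $O(L\varepsilon^{\theta'})$. The increments remain independent under these measures and $|He^{-X_{T_n}}|\le1$. Summing over $l$ proves the upper bound.

For the lower bound, take $H=e^{X_{T_n}}(1-e^{k-Y_l})^+$. Its price is the forward-start price of period $l$, so Theorem 1 applies. ∎

### 7.5 The upper bound of Theorem 2

Assume (W) and put $a(u)=-\operatorname{Re}\tilde\psi(u)$. Combining (7.4), the inequality $1-\cos y\ge y^2/2-y^4/24$ and Lemma 2 gives

$$a(u)\ge\int w(Ux)\Big(\frac{u^2}2-\frac{u^4x^2}{24}\Big)d\tilde\kappa\ge\frac{vu^2}8\qquad\text{for }|u|\le\Lambda:=cL^{5/4}.$$

The even function $\sqrt{2a(u)}=\|(e^{iux}-1)/x\|_{L^2(\tilde\kappa)}$ is subadditive. Let $I$ be any closed interval of length $\Lambda$, and let $u_0$ minimize $a$ on $I$. For $u\in I$,

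$$\frac{v(u-u_0)^2}8\le a(u-u_0)\le4a(u).$$

Therefore $\int_I|\tilde\varphi|=\int_Ie^{-a}\lesssim1$. Summing over consecutive intervals gives

$$\int_{|u|>\Lambda}\frac{|\tilde\varphi(u)|}{u^2}\,du\lesssim\sum_{m\ge1}(m\Lambda)^{-2}\lesssim L^{-5/2}.$$

The rest of (7.2) is bounded by a positive power of $\varepsilon$. On $|u|\le U$ this follows from $|\tilde\varphi-\varphi|\le|\tilde\psi-\psi|$ and Lemma 1. Elsewhere we use $|\varphi|\le e^{-vu^2/2}$, together with $|\tilde\varphi|\le e^{-vu^2/8}$ on $U<|u|\le\Lambda$. ∎

### 7.6 The lower bound of Theorem 2

We replace the Brownian part by jumps of size $\pm b$, and adjust the Lévy density to cancel the change at low frequencies.

*Construction.* Fix $0<s<\tau$ and let $B=C_2\sqrt L$ with $C_2$ large. For $0<b\le1$ set

$$\rho_b(x)=\frac v{12b^2}(b-|x|)_+^3,\qquad\chi_B(x)=e^{-x-x^2/(2s^2)}\,\frac{\sin Bx}{\pi x}.$$

Write $\hat\rho(z)=\int e^{zx}\rho_b$ and $\hat\chi(z)=\int e^{zx}\chi_B$. Then $|\hat\rho(z)|\lesssim b^2$ for $0\le\operatorname{Re}z\le2$, and Taylor's formula gives

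$$z^4\hat\rho(z)=\frac v{b^2}(\cosh zb-1)-\frac{vz^2}2.$$

Also $\hat\chi(1+iu)=\mathbb P(|u+\xi/s|\le B)$ for a standard normal $\xi$. Hence

$$|1-\hat\chi(1+iu)|\le2e^{-s^2B^2/8}\ \ (|u|\le B/2),\qquad|\hat\chi(1+iu)|\le e^{-s^2u^2/8}\ \ (|u|\ge2B).\tag{7.10}$$

Let $g=-(\rho_b*\chi_B)^{(4)}$, so that $\int g=0$. The $r$th derivative of $\sin(Bx)/(\pi x)$ is bounded by $B^{r+1}$. Assumption 1 therefore gives $|g|\lesssim b^2B^5\nu$. Thus $\nu+g\ge0$ whenever $b\le b_0:=c_0B^{-5/2}$, for a small constant $c_0$.

With $\gamma$ as in Section 7.4, choose $b\in[b_0/2,b_0]$ such that $(k-\gamma)/b$ is an integer. This is possible for small $\varepsilon$. Define $Q$ by changing only period $j$:

$$\tilde v=0,\qquad\tilde\nu=\nu+g+\frac v{2b^2}(\delta_b+\delta_{-b}).$$

Then $\lambda(Q)\le\lambda(P)+v/b^2\le C_0L^{5/2}$. By (2.1),

$$\tilde\psi-\psi=z^4\hat\rho(z)(1-\hat\chi(z))-z\hat\rho(1)(1-\hat\chi(1)).\tag{7.11}$$

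At $z=2$ the same expression is the change in $\log\mathbb Ee^{2Y_j}$. It is $O(b^2B)=o(1)$, so $Q\in\mathcal M(R)$ for small $\varepsilon$.

*The spot smiles.* For $|u|\le B/2$, (7.10) and (7.11) give $|\tilde\varphi-\varphi|\lesssim B^4e^{-s^2B^2/8}$. Taking the geometric mean with the bound $|\tilde\varphi-\varphi|\lesssim|u|$ from (7.1), we get

$$\int_{|u|\le B/2}\frac{|\tilde\varphi-\varphi|}{|z(z-1)|}\,du\lesssim B^2e^{-s^2B^2/16}.\tag{7.12}$$

The remaining part of (7.3) is $O(e^{-(V-v)B^2/8})$. This is where the earlier diffusion is used. For large $C_2$ we obtain $d(P,Q)\le\varepsilon$.

*The forward smile.* Write $u=2\pi m/b+y$ with $m\in\mathbb Z$ and $|y|\le\pi/b$. Since $\nu+g\ge0$,

$$|\tilde\varphi(u)|\le\exp\big(-vb^{-2}(1-\cos yb)\big)\le e^{-2vy^2/\pi^2}.\tag{7.13}$$

By (7.12) and (7.13), the block $m=0$ contributes $o(b^2)$ to (7.2). So does $\varphi$ on all the other blocks together.

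To treat $\tilde\varphi$ on these blocks, write

$$\tilde\psi=\frac v{b^2}(\cosh zb-1)+\gamma_bz-\nu(\mathbb R)+\int e^{zx}d\nu-z^4\hat\rho(z)\hat\chi(z),$$

where $\gamma_b=\gamma-\hat\rho(1)(1-\hat\chi(1))=\gamma+O(b^2)$.

Fix $m\ne0$ and $y$, and put $\zeta=1+iy$. Then $\cosh zb=\cosh\zeta b$, and $e^{2\pi im(\gamma_b-k)/b}\to1$ by the choice of $b$. The last two terms of $\tilde\psi$ tend to zero, by the Riemann–Lebesgue lemma and (7.10). Consequently,

$$\frac{\tilde\varphi(u)e^{-iuk}}{b^2z(z-1)}\longrightarrow-\frac{e^{-\nu(\mathbb R)}}{4\pi^2m^2}\,e^{v\zeta^2/2+\gamma\zeta-iyk}.$$

By (7.13), the left side is dominated by $(\pi m)^{-2}e^{-2vy^2/\pi^2}$. Summing over $m\neq0$ and integrating over $y$ gives

$$\frac{\tilde f(k)-f(k)}{b^2}\longrightarrow-\frac1{12}\,e^{k-\nu(\mathbb R)}\,p_v(k-\gamma)\ne0.$$

Since $b^2\asymp L^{-5/2}$, the theorem follows. ∎

### 7.7 Proof of Theorem 3

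Because the inequality in (4.1) is strict, the supremum and infimum defining $I_R$ are semicontinuous in the data. Hence $I_R$ is measurable.

For part 1, let $Q$ generate the data. By (2.2) and the Lipschitz property, the discretization and truncation errors in (4.1) are $O(\Delta L^3+\varepsilon L^2)$. The noise term $Z(u)$ satisfies $\mathbb E|Z(u)|^2\lesssim\varepsilon^2L^5$ and $\mathbb E|Z'(u)|^2\lesssim\varepsilon^2L^7$. Thus

$$\mathbb E\sup_{|u|\le L}|Z|^2\le\mathbb E\int_{-L}^L\big(|Z|^2+2|Z||Z'|\big)\,du\lesssim\varepsilon^2L^7.$$

Markov's inequality shows that $Q\in\mathcal C$ with probability $1-O(L^{-3})$, uniformly in $Q$.

For part 2, on the event $P\in\mathcal C$ every member of $\mathcal C$ satisfies (W). Sections 7.3 and 7.5 then apply.

For part 3, take the models $Q$ of Section 7.4 or 7.6 at the level $\varepsilon'=\varepsilon L^{-D-1}$. The Kullback–Leibler divergence between the laws of the observations under $P$ and $Q$ is $O(L\Delta^{-1}L^{2D}\varepsilon'^2)=O(1/L)$. Their total variation distance therefore tends to zero. Under $P$, the interval $I$ then contains both $f^P(k)$ and $f^Q(k)$ with probability at least $1-2\alpha_0-o(1)$. Since $\log(1/\varepsilon')\sim L$, the stated lengths follow. ∎

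## Appendix A. Additional lemmas

Let $h_m(y)=(2^mm!\sqrt\pi)^{-1/2}H_m(y)e^{-y^2/2}$ be the orthonormal Hermite functions. We use these standard facts (Szegő, 1975; Thangavelu, 1993):

- $\|h_m^{(r)}\|_\infty\lesssim(m+1)^{r/2}$ for fixed $r\ge0$, and $\|h_m\|_1\lesssim\sqrt{m+1}$;
- $h_m''+(2m+1-y^2)h_m=0$, and $|h_m(0)|\asymp m^{-1/4}$ for even $m\to\infty$;
- a Schwartz function has rapidly decreasing Hermite coefficients and a uniformly convergent expansion.

Mehler's formula states that, for $t>0$,

$$\sum_me^{-2tm}h_m(y)^2=\frac{e^{-y^2\tanh t}}{\sqrt{\pi(1-e^{-4t})}}.\tag{A.1}$$

In particular, uniformly in $m$, $y$ and $t\ge t_0>0$,

$$|h_m(y)|\le C(t_0)\,e^{mt-y^2\tanh t/2}.\tag{A.2}$$

**Lemma 3.** *For $t\in\mathbb R$ and $c_t=\sqrt{2\pi/(1+\tanh t)}$,*

$$\mathcal F\big[h_m(x)e^{-x^2\tanh t/2}\big](u)=c_t\,i^me^{-mt}\,h_m(u\cosh t)\,e^{u^2\sinh t\cosh t/2}.\tag{A.3}$$

*Proof.* Put $c=1+\tanh t$ and $s'=ie^{-t}s$. Gaussian integration gives

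$$\mathcal F\big[e^{2xs-s^2-cx^2/2}\big](u)=c_t\,e^{-u^2/(2c)}\,e^{2s'u\cosh t-s'^2}.$$

Compare coefficients using $e^{2xs-s^2}=\sum_mH_m(x)s^m/m!$, and note that $1/c=\cosh^2t-\sinh t\cosh t$. ∎

Let $0<v<V$ and $0<\tau<\infty$. Rescaling $x$ multiplies $v$, $V$ and $\tau^2$ by a common factor and leaves $\alpha$ and $\beta$ unchanged. In Proposition 1 and Lemma 4 we may therefore assume

$$\tau^{-2}=\tanh\alpha,\qquad V=\sinh\alpha\cosh\alpha,\qquad V-v=\cosh^2\alpha\tanh\beta.\tag{A.4}$$

Define $g_m=h_me^{-x^2\tanh\alpha/2}$ and $q_m=h_me^{x^2\tanh\alpha/2}$. Lemma 3 with $t=\pm\alpha$ gives

$$\mathcal Fg_m(u)=c_\alpha i^me^{-m\alpha}h_m(u\cosh\alpha)e^{Vu^2/2},\qquad\mathcal Fq_m(u)=c_{-\alpha}i^me^{m\alpha}h_m(u\cosh\alpha)e^{-Vu^2/2}.\tag{A.5}$$

**Lemma 4.** *Let $\eta=\alpha-\beta$. There are real smooth functions $G_K$, indexed by large even $K$, with the following properties.*

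*(a) For each fixed $r$, $|G_K^{(r)}(x)|\lesssim K^{r/2}(1+|x|)^re^{-x^2/(2\tau^2)}$.*

*(b) $\int|\mathcal FG_K|e^{-Vu^2/2}du\lesssim K^{1/2}e^{-K\alpha}$ and $\int|\mathcal FG_K|e^{-vu^2/2}du\lesssim K^{1/2}e^{-K\eta}$.*

*(c) If $J=J_0\delta_0+J_1(x)\,dx$ with $J_0>0$ and $J_1\in L^1$, then $|(G_K*p_v*J)(0)|\gtrsim K^{-1/4}e^{-K\eta}$.*

*Proof.* Assume (A.4) and take $G_K=g_K$. Part (a) follows from Leibniz's rule. The first bound in (b) follows from (A.5). For the second, (A.2) with $t=\beta+1/K$ bounds the integrand by $Ce^{-K\eta}e^{-cu^2/K}$.

For (c), put $y=u\cosh\alpha$. Then

$$\mathcal F(G_K*p_v)(u)=c_\alpha i^Ke^{-K\alpha}h_K(y)e^{y^2\tanh\beta/2}.$$

Inverting with Lemma 3 at $t=-\beta$ gives

$$(G_K*p_v)(x)=c\,e^{-K\eta}h_K(0)\,E_K(x),\qquad E_K(x)=\frac{h_K(c_1x)}{h_K(0)}e^{-c_2x^2},$$

with $c,c_1,c_2>0$ independent of $K$.

The function $h_K'^2+(2K+1-y^2)h_K^2$ has derivative $-2yh_K^2$, and $h_K'(0)=0$. Hence $|h_K(y)|\le\sqrt2|h_K(0)|$ for $y^2\le K$. Outside this range the Gaussian factor outweighs $1/|h_K(0)|$. The functions $E_K$ are therefore uniformly bounded.

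Rapid decay of Hermite coefficients gives $\int E_K\phi\to0$ for $\phi\in C_c^\infty$, and so for all $\phi\in L^1$. Since $E_K$ is even and $E_K(0)=1$, we conclude that $(E_K*J)(0)\to J_0$. ∎
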